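# A Sharp Threshold for Learning Deep ReLU Networks near Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Current guarantees for gradient descent (GD) on deep ReLU classifiers compare it with a reference network at distance $R$ from a random initialization. They require width $m\gtrsim R^8$, and it has been unclear how large $R$ can be. We show that the computational threshold is $R=m^{1/4}$. At any fixed depth, networks within distance $m^{1/4-\varepsilon}$ are learnable in polynomial time under every data distribution. Networks within distance $m^{1/4+\varepsilon}$ are not even weakly learnable, assuming the hardness of Learning with Errors. When the inputs do not concentrate in small balls, ordinary GD reaches this threshold: width $\widetilde O(\mathrm{poly}(L)R^4)$ gives risk $\widetilde O(R^2/n)$, with no factor of the depth $L$. For NTK margin $\gamma$, this is risk $\widetilde O(1/(n\gamma^2))$ at width $\widetilde O(\mathrm{poly}(L)/\gamma^4)$. Without a condition on the inputs, the exponent 8 is sharp for GD. The main tool is a maximal inequality that gives each neuron of a deep network one displacement budget for the entire sample.

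## 1 Introduction

A basic goal of deep learning theory is to show that gradient descent finds a good network whenever one exists. The neural tangent kernel (NTK) approach (Jacot et al., 2018) achieves this locally, for good networks close to the random initialization.

For deep ReLU classification, Li, Lei, Guo and Ying (2025) prove such a guarantee with a fast rate. Given a low-loss reference network at Frobenius distance $R$, they obtain convergence at width $\widetilde\Omega(L^{16}R^8)$ and risk $\widetilde O(L^4R^2/n)$ at width $\widetilde\Omega(n^3dL^{16}R^8)$. Data with NTK margin $\gamma$ have a reference network with $R=\widetilde O(1/\gamma)$. The resulting factor $\gamma^{-8}$ also appears in Ji and Telgarsky (2020) and Chen et al. (2021).

The exponent 8 reflects a real obstruction. At a single input, a ReLU network can depart from its linearization by $R^{4/3}m^{-1/6}$. Arguments based on pointwise linearization therefore stop at $R=m^{1/8}$. This leaves two questions.

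*How far from initialization can the reference network be before efficient learning becomes impossible? Can gradient descent reach that limit at the optimal statistical rate?*

| | Network | Inputs | Width | Test error |
|---|---|---|---|---|
| Ji and Telgarsky | shallow ReLU | arbitrary | $\gamma^{-8}$ | $1/(\gamma^2\sqrt n)$ |
| Taheri and Thrampoulidis | shallow smooth | arbitrary | $\gamma^{-4}$ | $1/(\gamma^2n)$ |
| Chen et al. | deep ReLU | arbitrary | $L^{22}\gamma^{-8}$ | $n^{-1/2}$ at best |
| Li et al. | deep ReLU | arbitrary | $n^3dL^{16}\gamma^{-8}$ | $L^6/(\gamma^2n)$ |
| **Theorem 4** | deep ReLU | spread | $\mathrm{poly}(L)\gamma^{-4}$ | $1/(\gamma^2n)$ |

*Table 1: GD on NTK-separable data, up to logarithmic factors. "Spread" means Assumption 2 with constant $\phi$.*

We answer both questions. Our contributions are as follows.

1. **The threshold is $m^{1/4}$.** Below it, a polynomial-time algorithm learns under every distribution (Theorem 5). Above it, no polynomial-time algorithm beats random guessing, under a standard cryptographic assumption (Theorem 6).
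2. **GD reaches the threshold on spread inputs.** It competes with every reference network within distance $m^{1/4}$, up to logarithmic and depth factors, at the rate $\widetilde O(R^2/n)$ (Theorems 2–4). The hard distributions are also spread, so GD has the best exponent among all efficient algorithms. On clustered inputs its guarantee fails just beyond $m^{1/8}$ (Theorem 7).
3. **Deep ReLU networks are smooth on average.** On spread samples, their linearization error has the order $R^2/\sqrt m$ known for smooth activations, apart from a small total excess. This holds uniformly over the ball of radius $R$ (Theorem 1).

## 2 Related Works

### 2.1 Optimization

Allen-Zhu et al. (2019) and Zou et al. (2020) developed the perturbation theory of deep ReLU networks. It combines a pointwise count of changed activations with bounds on sparse submatrices of the Jacobians. Chen et al. (2021) and Li et al. (2025) refine these estimates. Our Lemma 1 is a version of them, and our proof of Theorem 2 follows the reference-model argument of Li et al.

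Taheri and Thrampoulidis (2024) obtain width $R^4$ for one hidden layer with a smooth activation. The deep smooth result of Taheri et al. (2025) requires $R^{6L+4}$. Munteanu et al. (2022) and Telgarsky (2022) reach width $\gamma^{-2}$ for one hidden ReLU layer under different scalings of the model. Their comparator is a kernel predictor, whereas ours is an arbitrary nearby network.

### 2.2 Generalization

Nagarajan and Kolter (2019), Daniely and Granot (2019), and Lei and Xie (2026) study distance from initialization as a measure of statistical capacity. Zhou et al. (2026) prove minimax regression rates for deep ReLU networks at width polynomial in $n$, $d$ and $L$. Like Li et al., we obtain fast rates from Srebro et al. (2010), but we apply that result only to a linear class.

### 2.3 Hardness

Reducing decryption to learning goes back to Kearns and Valiant (1994), and to Klivans and Sherstov (2009) for lattice cryptosystems. Shamir (2018) shows that periodic ridge functions are hard for gradient methods. Daniely et al. (2023) prove hardness for randomly perturbed worst-case networks. Our reduction is of the same standard type. Its role is to locate a hard function at the matching distance from a random initialization.

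## 3 Preliminaries

**Notation.** We write $a\lesssim b$ for $a\le Cb$, and $u_+=\sigma(u)=\max\{u,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbol $\widetilde O$ hides logarithmic factors.

Let $\rho$ be a distribution on $S^{d-1}\times\{\pm1\}$, fixed independently of the initialization. Let $S=\{(x_i,y_i)\}_{i\le n}$ be an i.i.d. sample. For weights $W=(W^1,\dots,W^L)$ and $c_m=\sqrt{2/m}$, the network of width $m$ is
$$h^0(x)=x,\qquad z^l(x)=W^lh^{l-1}(x),\qquad h^l(x)=c_m\sigma(z^l(x)),\qquad f_W(x)=a^\top h^L(x).$$
With $\ell(u)=\log(1+e^{-u})$, set
$$\mathcal L_S(W)=\frac1n\sum_i\ell(y_if_W(x_i)),\qquad \mathcal L(W)=\mathbb E\,\ell(yf_W(x)).$$
The model and initialization are those of Li et al. (2025).

**Assumption 1 (Symmetric initialization).** The width is even and $a_{j+m/2}=-a_j\in\{\pm1\}$. Row $j+m/2$ of $W_0^L$ equals row $j$. Apart from this duplication, the entries of $W_0$ are independent standard Gaussians.

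Assumption 1 holds throughout. A subscript $0$ means evaluation at $W_0$. We write $\mathcal B_R=\{W:\|W-W_0\|_F\le R\}$.

**Definition 1 (Gradient descent).** Starting from $W(0)=W_0$, set $W(t+1)=W(t)-\eta\nabla\mathcal L_S(W(t))$ for $t<T$. The vector $a$ stays fixed. Gradients are computed by backpropagation with $\sigma'(0)=1$.

**Assumption 2 (Spread inputs).** For some $\phi\in(0,1]$, every closed ball of radius $\phi$ has input probability at most $1/n$.

This assumption does not restrict the labels. It holds with constant $\phi$, for all $n\le e^{cd}$, under the uniform distribution on the sphere or the normalized hypercube. It is needed only in Theorems 1–4.

Put $\iota=\log(2mnL/\delta)$. The symbol $\Lambda$ denotes $C(L\iota/\phi)^C$ for an absolute constant $C$ that may change between occurrences. In a hypothesis, $C$ is sufficiently large. Subscripted versions are fixed. We do not optimize these exponents.

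**Error decomposition.** For weights $W$ and a direction $V$, we measure the error of the tangent model by
$$\mathcal E_i(W,V)=\big|f_W(x_i)-\langle\nabla f_0(x_i),W-W_0\rangle\big|+\big|\langle\nabla f_W(x_i)-\nabla f_0(x_i),V\rangle\big|.$$
Since $|\ell'|\le\min\{1,\ell\}$,
$$\ell(u+v)\le e\,\ell(u)+(|v|-1)_+ .\tag{1}$$
Errors of constant size thus cost only a constant factor. It remains to control the total excess above that size.

## 4 Main Results

Sections 4.1–4.3 analyze GD on spread inputs. Section 4.4 determines the threshold for all efficient algorithms.

### 4.1 Optimization Analysis

**Theorem 1.** *Let Assumption 2 hold. With probability at least $1-\delta$, the following holds for all $1\le R\le\sqrt m/\Lambda$, all $\tau\ge\Lambda(R^2+m^{1/8})/\sqrt m$, all $W\in\mathcal B_R$ and all $\|V\|_F\le R$:*
$$\max_i\|\nabla f_W(x_i)\|_F\le4,\qquad \sum_{i=1}^n\big(\mathcal E_i(W,V)-\tau\big)_+\le\frac{\Lambda R^2}{m^{1/8}\sqrt\tau}.$$
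*In particular, if $m\ge\Lambda R^4$, then*
$$\sum_{i=1}^n\big(\mathcal E_i(W,V)-\tfrac18\big)_+\le R^2/36.\tag{2}$$

**Remark 1 (Proof sketch).** At one input, about $m\kappa$ neurons have preactivation within $\kappa$ of zero. Moving each by $\kappa$ costs $R^2=m\kappa^3$ and can create an error $\sqrt m\,\kappa^2=R^{4/3}m^{-1/6}$. We show that one perturbation cannot do this at many inputs.

Let $r_\nu$ be the largest first-order displacement of neuron $\nu$ over the sample. Lemma 2 gives $\sum_\nu r_\nu^2\le\Lambda R^2$, even though each neuron may choose its own worst input. On spread inputs, a neuron is within $r_\nu$ of zero for roughly an $r_\nu$ fraction of the sample (Lemma 3). The typical error is therefore $m^{-1/2}\sum_\nu r_\nu^2$. Lemmas 4 and 5 control the effect of changed activations on later layers.

For a reference model $\overline W$, define
$$F_S(\overline W)=1+\|\overline W-W_0\|_F^2+2\eta T\mathcal L_S(\overline W).$$

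**Theorem 2.** *Let Assumption 2 hold, $\eta\le1/32$ and $\eta T\le n$. With probability at least $1-\delta$, for every $\overline W$ with $m\ge\Lambda F_S(\overline W)^2$ and every $t\le T$,*
$$\|W(t)-\overline W\|_F^2+\eta\sum_{k<t}\mathcal L_S(W(k))\le2F_S(\overline W).$$

### 4.2 Generalization Analysis

**Theorem 3.** *Let Assumption 2 hold, $\eta\le1/32$ and $n/2\le\eta T\le n$. With probability at least $1-\delta$, for every $\overline W$ with $m\ge\Lambda F_S(\overline W)^2$,*
$$\frac1T\sum_{t<T}\mathcal L(W(t))\lesssim\frac{\iota^3F_S(\overline W)}n.$$

**Remark 2 (Comparison).** If $\overline W\in\mathcal B_R$ and $\mathcal L_S(\overline W)\lesssim R^2/n$, this gives risk $\widetilde O(R^2/n)$ at width $\Lambda R^4$. The reference model may depend on the sample. Under the added Assumption 2, the width factor $n^3dF_S^4$ of Li et al. becomes $F_S^2$. The depth also disappears from the rate and the step size.

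### 4.3 Optimal rates on NTK-separable data

**Assumption 3.** There is $W_*$ with $\|W_*\|_F=1$ and $y_i\langle\nabla f_0(x_i),W_*\rangle\ge\gamma$ for all $i$.

**Theorem 4.** *Let Assumptions 2 and 3 hold, and choose $\eta,T$ as in Theorem 3. If $m\ge\Lambda/\gamma^4$, then with probability at least $1-\delta$,*
$$\frac1T\sum_{t<T}\mathcal L(W(t))=\widetilde O\Big(\frac1{n\gamma^2}\Big).$$

### 4.4 The computational threshold

The next result makes no assumption on the distribution. Constants in this subsection may depend on $L$ and $\varepsilon$.

**Theorem 5.** *Fix $L\ge1$ and $\varepsilon\in(0,1/8]$. Let $d\le m$ and $R=m^{1/4-\varepsilon}$. There is an algorithm that, given $W_0$ and $m^{O(1)}$ examples from any $\rho$, runs in time $m^{O(1)}$ and returns a classifier $\hat h$ with*
$$\mathbb E\,\mathbb P_\rho\big(\hat h(x)\ne y\big)\le2\,\mathbb E\inf_{\overline W\in\mathcal B_R}\mathcal L(\overline W)+O(m^{-\varepsilon}).$$

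**Remark 3 (Proof sketch).** We split the sample into polynomially many cells, each spread at its own scale. On a cell, we approximate the activations of $\overline W$ by the initial activations with one fixed shift per neuron. The resulting function lies in a known linear space of polynomial dimension.

**Assumption 4 (Learning with Errors).** There are a polynomially bounded modulus $q=q(k)\ge16$ and an integer noise distribution supported in $[-q/8,q/8]$ with the following property. Let $s\in\mathbb Z_q^k$ be uniform. Every polynomial-time algorithm has advantage $o(1)$ in distinguishing samples $(u,\langle u,s\rangle+e\bmod q)$, with $u$ uniform and $e$ fresh noise, from uniform samples.

Regev (2009) derives this assumption from the worst-case quantum hardness of approximate lattice problems.

**Theorem 6.** *Let Assumption 4 hold, and fix $L\ge1$ and $\varepsilon>0$. There are $d\le m$, both polynomially bounded in $k$, and distributions $\{\rho_s\}$ with the following properties as $k\to\infty$.*

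1. *Each $\rho_s$ satisfies Assumption 2 with $\phi=1/8$ for all $n\le2^{d/2}$.*
2. *For each $s$, with probability $1-o(1)$ over $W_0$, some $\overline W\in\mathcal B_{m^{1/4+\varepsilon}}$ satisfies $yf_{\overline W}(x)\ge k$ almost surely.*
3. *Every polynomial-time learner, given $W_0$ and returning any efficiently computable classifier, has expected test error at least $1/2-o(1)$ on some $\rho_s$.*

Thus no efficient algorithm can lower the exponent of $F_S$ in the width condition of Theorem 3. Our last result shows that GD needs a condition such as Assumption 2.

**Theorem 7.** *Let $L=1$, $d=2$ and $\varepsilon\in(0,1/4]$. For every large even $m$, there are a two-point distribution and a sample size $n$ such that the following holds with probability $1-o(1)$, for all $\eta\le1$ and $\eta T\le n$. Some $\overline W$ satisfies*
$$m\ge F_S(\overline W)^{4-4\varepsilon},\qquad F_S(\overline W)/n\le m^{-1/40},$$
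*but $\mathcal L(W(t))\ge1/2$ for every $t\le T$.*

## 5 Conclusion and Future Work

Efficient learning around a random initialization extends to distance $m^{1/4}$ and, assuming Learning with Errors is hard, no further, up to factors $m^{\pm\varepsilon}$. GD reaches this limit at the rate $\widetilde O(R^2/n)$ on spread inputs.

Several questions remain. The algorithm of Theorem 5 is polynomial only at fixed depth, and its sample size is far larger than $R^2$. It would be useful to know whether an efficient method attains $\widetilde O(R^2/n)$ up to the threshold under every distribution. The optimal power of $L$ in Theorem 3 is also open.

## A Technical Lemmas

We use standard concentration and covering bounds (Vershynin, 2018). Estimates for the last layer are applied separately to its two halves, each of which has independent rows. We rescale $\delta$ without comment when combining events.

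Stack the preactivations into $z(x)\in\mathbb R^{Lm}$, indexed by neurons $\nu$. Let $\Pi_A$ be the projection onto a set $A$ of neurons. Let $G$ be the block subdiagonal matrix whose $(l,l-1)$ block is $c_mW_0^l$. For an input $x_i$, define
$$\Sigma_i=\operatorname{diag}\mathbb I\{z_0(x_i)\ge0\},\qquad M_i=(I-G\Sigma_i)^{-1},\qquad N_i=M_iG.$$
The inverse exists because $G\Sigma_i$ is nilpotent, and $M_i=I+N_i\Sigma_i$.

For $V=(V^1,\dots,V^L)$, write $Vh(x)=(V^lh^{l-1}(x))_{l\le L}$ and $J_iV=M_i\,Vh_0(x_i)$. Thus $J_iV$ is the first-order displacement of all preactivations. Symmetric initialization gives
$$f_0\equiv0,\qquad a^\top\Sigma_i^LW_0^L=0,\qquad \langle\nabla f_0(x_i),V\rangle=c_ma^\top\Sigma_i^LV^Lh_0^{L-1}(x_i).\tag{3}$$
Finally, for $z\in\mathbb R^{Lm}$ and $r\in[0,\infty)^{Lm}$, put
$$Q(z,r)=\sum_\nu r_\nu\,\mathbb I\{|z_\nu|\le r_\nu\}.$$

### A.1 Properties of the Initialization

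In this subsection, $x_1,\dots,x_n$ are fixed unit vectors and $m\ge\Lambda$.

**Lemma 1.** *With probability at least $1-\delta$, the following hold for all $i,j$ and $0\le l<L$.*

*(a) $1/2\le\|h_0^l(x_i)\|\le2$.*

*(b) $\|x_i-x_j\|/(128L)\le\|h_0^l(x_i)-h_0^l(x_j)\|\le2\|x_i-x_j\|$.*

*(c) $\#\{\nu:|z_{0,\nu}(x_i)|\le s\}\lesssim L(ms+\iota)$ for all $s\ge0$.*

*(d) $\|\Pi_AN_i\Pi_A\|\le\Lambda\sqrt{|A|/m}$ for all sets $A$. In particular, $\|N_i\|,\|M_i\|,\|J_i\|\le\Lambda$.*

*Proof.* Let $u,v$ have distance $D$ and angle $\alpha$. The arc-cosine formula (Cho and Saul, 2009) gives, for standard Gaussian $w$,
$$2\,\mathbb E\big(\sigma(\langle w,u\rangle)-\sigma(\langle w,v\rangle)\big)^2=D^2-\tfrac2\pi\|u\|\|v\|(\sin\alpha-\alpha\cos\alpha).\tag{4}$$
By Bernstein's inequality, the average over $m$ rows differs from (4) by at most $D^2/(8L)$, except with probability $2e^{-cm/L^2}$. Applying this layer by layer proves (a), by taking $v=0$, and the upper bound in (b).

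The identity $t=\sigma(t)-\sigma(-t)$ and symmetry show that (4) is at least $D^2/2$. If $\|u\|,\|v\|\ge1/2$, it is also at least $D^2(1-2D)$. This follows from $\sin\alpha-\alpha\cos\alpha\le\alpha^3/3$ and $\|u\|\|v\|\alpha^2\le\pi^2D^2/4$.

Put $\psi=\|x_i-x_j\|/(32L)$. One layer shrinks any distance by a factor of at most 2. It multiplies a squared distance below $\psi^2$ by at least $1-1/(4L)$. Hence the distance always exceeds $\psi/4$, proving (b).

By (a), the conditional probability that $|z_{0,\nu}(x_i)|\le s$ is at most $2s$. Chernoff's bound at dyadic $s\in[1/m,1]$ proves (c).

For $l>l'$, block $(l,l')$ of $N_i$ is $c_mW_0^lH$, where $H$ is the ordered product of $c_m\Sigma_i^jW_0^j$ over $l'<j<l$. By symmetry, each factor preserves the squared norm of a given vector in conditional expectation. It increases that squared norm by more than a factor $1+1/L$ with probability at most $2e^{-cm/L^2}$.

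Partition the coordinates into $O(L^2)$ groups of size at most $c'm/L^2$, with $c'$ small. A union bound over $1/2$-nets shows that $H$ has norm $O(1)$ on each group. Thus $\|H\|\lesssim L$.

Conditionally on $H$, a submatrix of $W_0^lH$ with at most $s$ rows and $s$ columns has norm at most $CL(\sqrt s+u)$, except with probability $2e^{-u^2/2}$. Take $u=C\sqrt{s\iota}$, apply a union bound over submatrices, and sum over blocks. This proves (d). ∎

For $R\ge1$, put $\kappa=(R^2/m)^{1/3}$. A vector $u$ with $\|u\|\le\Lambda R$ has at most $\Lambda m\kappa$ coordinates exceeding $\kappa$ in absolute value. Therefore (c) implies, for all such $u$ and all $s\ge0$,
$$\#\{\nu:|z_{0,\nu}(x_i)|\le s+|u_\nu|\}\le\Lambda m(s+\kappa).\tag{5}$$

The next lemma is the maximal inequality. The maximum over inputs is inside the sum over neurons.

**Lemma 2.** *Let $w_1,\dots,w_m$ be the rows of $W_0^l$, where $l\ge2$. Let $\mathcal X$ be a finite family of tuples $(X_1,\dots,X_n)$ of linear maps from a Euclidean space to $\mathbb R^m$, each of rank at most $k$. Suppose $\mathcal X$ is determined by the layers below $l$. With probability at least $1-\delta$, for every tuple, every $\Omega\subseteq[m]$ and every vector $V$,*
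$$\sum_{j\in\Omega}\max_i\langle w_j,X_iV\rangle^2\lesssim\big(k+|\Omega|\iota+\log|\mathcal X|\big)\max_i\|X_i\|^2\,\|V\|^2.$$

*Proof.* Condition on the lower layers and normalize each tuple so that $\max_i\|X_i\|=1$. Fix a tuple, a set $\Omega$, a selection $\pi:\Omega\to[n]$ and a unit vector $u\in\mathbb R^\Omega$. The Gaussian vector
$$\sum_{j\in\Omega}u_jX_{\pi(j)}^\top w_j$$
has covariance of trace at most $k$ and spectral norm at most 1. Its length exceeds $\sqrt k+s$ with probability at most $e^{-s^2/2}$.

For each size of $\Omega$, there are at most $|\mathcal X|(5mn)^{|\Omega|}$ choices when $u$ ranges over a $1/2$-net. Take $s^2=C(|\Omega|\iota+\log|\mathcal X|)$. A union bound shows that every operator $V\mapsto(\langle w_j,X_{\pi(j)}V\rangle)_{j\in\Omega}$ has norm at most $2(\sqrt k+s)$. Given $V$, let $\pi(j)$ attain the maximum for neuron $j$. ∎

Define $\operatorname{env}(V)_\nu=\max_i|(J_iV)_\nu|$. We have
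$$(J_iV)^l=V^lh_0^{l-1}(x_i)+c_mW_0^l\,\Sigma_i^{l-1}(J_iV)^{l-1}.$$
Each coordinate of the first term is at most twice the norm of the corresponding row of $V^l$. For the second term, apply Lemma 2 with $k=m$ and $X_iV=\Sigma_i^{l-1}(J_iV)^{l-1}$. With probability at least $1-\delta$, we obtain
$$\|\operatorname{env}(V)\|\le\Lambda\|V\|_F\quad\text{for all }V.\tag{6}$$

**Lemma 3.** *Suppose each $x_i$ has at most $C\iota$ sample points within distance $\phi$. With probability at least $1-\delta$, for all $I\subseteq[n]$, $r\in[0,\infty)^{Lm}$ and $s\ge m^{-1/2}$,*
$$\sum_{i\in I}Q(z_0(x_i),r)\le\Lambda|I|\big(\|r\|^2+ms^2+m^{1/8}\big)+\Lambda m^{1/8}\|r\|^2/s.$$

*Proof.* Fix a layer $l$ and condition on $v_i=h_0^{l-1}(x_i)$ satisfying Lemma 1(a,b). Put $\psi=\phi/(512L)$. Every ball of radius $2\psi$ contains at most $C\iota$ of the $v_i$.

Let $p$ be the largest integer with $(5/\psi)^p\le m^{1/8}$. Then $p\ge1$ and $m^{1/p}\le(5/\psi)^{16}\le\Lambda$. The radius-2 ball of a subspace of dimension at most $p$ has a $\psi$-net of size at most $(5/\psi)^p$. Hence at most $K=C\iota m^{1/8}$ of the $v_i$ lie within $\psi$ of any such subspace.

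Fix a dyadic $\theta\in[m^{-1/2},1]$ and put $n_0=\lceil K/\theta\rceil$. Define
$$\deg_I(w)=\#\{i\in I:|\langle w,v_i\rangle|\le\theta\}.$$
Suppose first that $|I|\le n_0$. Given the projection of $w$ onto the span of fewer than $p$ points, $\langle w,v_i\rangle$ has standard deviation at least $\psi$ for all but $K$ indices. Expanding the $p$-th power and conditioning successively gives
$$\mathbb E\deg_I(w)^p\le(K+n_0\theta/\psi)^p\le(3K/\psi)^p.$$
Thus $\deg_I(w)>3m^{1/p}K/\psi$ with probability at most $1/m$. The number of rows exceeding this level is binomial with mean at most 1. A union bound over the at most $(n+1)^{n_0}$ sets $I$ shows that it is always at most $Cn_0\iota$.

Split an arbitrary $I$ into at most $1+\theta|I|/K$ sets of size at most $n_0$. For every set $\Omega$ of rows, it follows that
$$\sum_{j\in\Omega}\deg_I(w_j)\le\Lambda\big(K|\Omega|+\theta|\Omega||I|+K|I|/\theta\big).\tag{7}$$

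Now group the neurons by the size of $r_\nu$. Those with $r_\nu\le s$ contribute at most $\Lambda ms^2$ at each input, by Lemma 1(c). Those with $r_\nu>1$ contribute at most $\|r\|^2$ at each input.

The rest lie in groups $\theta/2<r_\nu\le\theta$ with dyadic $\theta\in(s,1]$. Each group has at most $4\|r\|^2/\theta^2$ members. Multiply (7) by $\theta$ and sum over scales and layers. ∎

### A.2 Properties of Perturbation Terms

**Lemma 4.** *Let $z,u,\lambda,r\in\mathbb R^{Lm}$, $\mu>0$ and $A=\{\nu:|z_\nu|\le|u_\nu|\}$. Suppose $r_\nu\ge\max\{2|\lambda_\nu|,\mu\}$ for all $\nu$, and*
$$\|\Pi_A(u-\lambda)\|_1\le\mu|A|/4+\beta.$$
*Then $\mu|A|\le\sum_{\nu\in A}r_\nu\le2Q(z,r)+4\beta$.*

*Proof.* For $\nu\in A$, either $r_\nu<2|u_\nu-\lambda_\nu|$, or $|z_\nu|\le|u_\nu|\le r_\nu$. Therefore
$$\sum_{A}r_\nu\le Q(z,r)+\mu|A|/2+2\beta\le Q(z,r)+\tfrac12\sum_Ar_\nu+2\beta.\qquad∎$$

**Lemma 5.** *Suppose the conclusions of Lemma 1 and (6) hold. Let $1\le R\le\sqrt m/\Lambda$, $W\in\mathcal B_R$ and $\|V\|_F\le R$. There is a single vector $r\ge0$ with $\|r\|\le\Lambda R$ such that, for every $i$,*
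$$\|\nabla f_W(x_i)\|_F\le4,\qquad \sqrt m\,\mathcal E_i(W,V)\le CQ(z_0(x_i),r)+\Lambda R^2.$$

*Proof.* Drop the index $i$. Put $\Delta=W-W_0$, $\zeta=z-z_0$ and $A=\{\nu:|z_{0,\nu}|\le|\zeta_\nu|\}$. Every changed activation lies in $A$.

Let $\Sigma_W$ be the activation matrix at $W$. Define $\dot z^1=V^1x$ and
$$\dot z^l=V^lh^{l-1}+c_mW^l\Sigma_W^{l-1}\dot z^{l-1}.$$
Both $\sigma(z)-\sigma(z_0)$ and $\Sigma_W\dot z$ have the form $(\Sigma+E)u$, with $u=\zeta$ and $u=\dot z$ respectively. In each case, $E$ is diagonal, is supported on $A$, and has entries in $[-1,1]$.

For $(u,U)=(\zeta,\Delta)$ or $(\dot z,V)$, the layer recursion becomes
$$u=G(\Sigma+E)u+Uh_0+\xi,\qquad\|\xi\|\le c_mR(\|\zeta\|+\|u\|).\tag{8}$$
Here $\xi^l=U^l(h^{l-1}-h_0^{l-1})$, with the additional term $c_m\Delta^l\Sigma_W^{l-1}\dot z^{l-1}$ in the second case. Equivalently,
$$u=JU+NEu+M\xi.\tag{9}$$

*Step 1: a norm bound.* Let $\Lambda_0\ge1$ bound $\|J\|$, $\|M\|$ and $\|N\|$. Suppose $\|\zeta\|\le8\Lambda_0^2R$. Then (5) gives $|A|\le\Lambda m\kappa$, so $\|\Pi_AN\Pi_A\|\le\Lambda\sqrt\kappa\le1/2$.

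By (9), $\|\Pi_Au\|\le2\Lambda_0(R+\|\xi\|)$, and hence $\|u\|\le3\Lambda_0^2(R+\|\xi\|)$. Since $3\Lambda_0^2c_mR\le1/8$, the bound in (8) gives $\|u\|\le5\Lambda_0^2R$.

This argument applies along the whole segment from $W_0$ to $W$. On that segment, $\|\zeta\|$ is continuous, starts at zero, and avoids $(5\Lambda_0^2R,8\Lambda_0^2R]$. The supposition therefore always holds, and
$$\|u\|\le\Lambda R,\qquad\|\xi\|\le\Lambda R^2/\sqrt m,\qquad|A|\le\Lambda m\kappa.\tag{10}$$

*Step 2: the changed activations.* By (9), (10), Lemma 1(d) and Cauchy–Schwarz,
$$\|\Pi_A(u-JU)\|_1\le\mu|A|/4+\Lambda R^2,\qquad\mu=\Lambda_1R/\sqrt m,$$
for a suitable $\Lambda_1$. Define
$$r=2\operatorname{env}(\Delta)+2\operatorname{env}(V)+\mu\mathbf 1.$$
This vector does not depend on $i$, and $\|r\|\le\Lambda R$ by (6). Apply Lemma 4 to $z_0$, $\zeta$ and $J\Delta$. For both choices of $u$, we obtain
$$\|\Pi_Au\|_1\le\sum_Ar_\nu+\Lambda R^2\le2Q(z_0,r)+\Lambda R^2.\tag{11}$$

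*Step 3: the output.* The quantities $f_W(x)$ and $\langle\nabla f_W(x),V\rangle$ equal $c_ma^\top[(\Sigma+E)u]^L$ for the respective choices of $u$. By (3) and (8), this differs from $\langle\nabla f_0(x),U\rangle$ by at most
$$\sqrt2\|\xi\|+c_m\|\Pi_Au\|_1.$$
Now (10) and (11) give the bound on $\mathcal E_i$. By (10) alone, the same expression is at most $\Lambda R\sqrt\kappa\le R$. Since $V$ is arbitrary, $\|\nabla f_W-\nabla f_0\|_F\le1$. Finally, (3) gives $\|\nabla f_0\|_F\le2\sqrt2$. ∎

## B Proofs for Optimization

**Proof of Theorem 1.** Given $x_i$, the number of other sample points within distance $\phi$ is binomial with mean at most 1. The hypothesis of Lemma 3 therefore holds with probability at least $1-\delta$.

Lemma 5 gives the gradient bound. Take its vector $r$, and set
$$I=\{i:\mathcal E_i>\tau\},\qquad s^2=\frac{\tau}{\Lambda_2\sqrt m}.$$
For sufficiently large $\Lambda_2$, Lemmas 3 and 5 and the lower bound on $\tau$ give
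$$\sum_{i\in I}\mathcal E_i\le\frac{\Lambda|I|(R^2+ms^2+m^{1/8})}{\sqrt m}+\frac{\Lambda m^{1/8}R^2}{s\sqrt m}\le\tau|I|+\frac{\Lambda R^2}{m^{1/8}\sqrt\tau}.$$
The lower bound on $\tau$ also ensures $s\ge m^{-1/2}$. Taking $\tau=1/8$ proves (2). ∎

**Proof of Theorem 2.** Write $F=F_S(\overline W)$ and $R=3\sqrt F$. We use induction on $t$, the case $t=0$ being immediate.

Suppose the claim holds at a step $k$, and write $W=W(k)$. Then $W,\overline W\in\mathcal B_R$ and $\|\overline W-W\|_F\le R$. The errors
$$e_i=\big|f_{\overline W}(x_i)-f_W(x_i)-\langle\nabla f_W(x_i),\overline W-W\rangle\big|$$
satisfy $e_i\le\mathcal E_i(\overline W,0)+\mathcal E_i(W,\overline W-W)$. By (2), $\sum_i(e_i-1/4)_+\le F/2$.

Convexity of $\ell$ and $|\ell'|\le\min\{1,\ell\}$ now give
$$\langle\nabla\mathcal L_S(W),W-\overline W\rangle\ge\tfrac34\mathcal L_S(W)-\mathcal L_S(\overline W)-\frac F{2n}.$$
The gradient bound gives $\|\nabla\mathcal L_S(W)\|_F^2\le16\mathcal L_S(W)$. Since $\eta\le1/32$,
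$$\|W(k+1)-\overline W\|_F^2\le\|W(k)-\overline W\|_F^2-\eta\mathcal L_S(W(k))+2\eta\mathcal L_S(\overline W)+\eta F/n.$$
Summing over $k<t$ and using $\eta T\le n$ completes the induction. ∎

## C Proofs for Generalization

We use the following consequence of Theorem 1 of Srebro et al. (2010). Suppose a fixed class has worst-case Rademacher complexity $\mathfrak R_n$ and logistic loss at most $b$. With probability at least $1-\delta$, all its members satisfy
$$\mathcal L\lesssim\mathcal L_S+\log^3(2n)\,\mathfrak R_n^2+b\log(2/\delta)/n.\tag{12}$$

**Proof of Theorem 3.** Call $R\ge1$ admissible if $m\ge\Lambda R^4$. Define
$$f_W^{\rm lin}(x)=\langle\nabla f_0(x),W-W_0\rangle\,\mathbb I\{\|\nabla f_0(x)\|_F\le4\}.$$
For an independent sample $x_1',\dots,x_n'$, put
$$Z=\sup_{R\text{ admissible}}\ \sup_{W\in\mathcal B_R}R^{-2}\sum_i\big(|f_W(x_i')-f_W^{\rm lin}(x_i')|-1\big)_+.$$
We always have $|f_W^{\rm lin}|\le4R$ and
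$$|f_W(x)|\le\sqrt2\,(\|W_0^1x\|+R)\prod_{l\ge2}c_m(\|W_0^l\|+R).$$
Independence of the layers gives $\mathbb EZ^2\le n^2mC^L$.

Apply Theorem 1 with failure probability $\delta'=\delta^2/(n^2mC^L)$. This changes $\Lambda$ only polynomially, and gives $\mathbb P(Z>1)\le\delta'$. By Cauchy–Schwarz, $\mathbb E[Z\,\mathbb I\{Z>1\}]\le\delta$. Hence $\mathbb E[Z\mid W_0]\le2$ with probability at least $1-\delta$. On this event,
$$\mathbb E_x\big(|f_W(x)-f_W^{\rm lin}(x)|-1\big)_+\le2R^2/n\tag{13}$$
for every admissible $R$ and $W\in\mathcal B_R$. By (2), the same bound holds for the average over $S$.

Given $W_0$, the class $\{f_W^{\rm lin}:W\in\mathcal B_R\}$ has $\mathfrak R_n\le4R/\sqrt n$ and $b\le5R$. Apply (12) at each dyadic admissible $R$. Using (1) and (13) on the population and on the sample yields
$$\mathcal L(W)\lesssim\mathcal L_S(W)+\iota^3R^2/n\qquad(W\in\mathcal B_R).$$
By Theorem 2, all iterates lie in such a ball with $R\le6\sqrt{F_S(\overline W)}$. Their average training loss is at most $4F_S(\overline W)/n$. ∎

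**Proof of Theorem 4.** Put $\lambda=(1+\log n)/\gamma$ and $\overline W=W_0+\lambda W_*$. The gradient bound forces $\gamma\le4$, so $R=4\lambda\ge1$. By (1) and (2),
$$n\mathcal L_S(\overline W)\le en\,\ell(\lambda\gamma)+R^2\le1+R^2.$$
Thus $F_S(\overline W)\lesssim\lambda^2$, and Theorem 3 applies. ∎

## D Proofs for the Threshold

### D.1 Proof of Theorem 5

We may assume that $m$ is large. Fix $\omega\in(0,1/8)$, sufficiently small in terms of $L$ and $\varepsilon$. Put $k=\lceil6/\omega\rceil$ and $p=2k$.

In this subsection, $\Lambda$ denotes $O_{L,\omega}(m^{C\omega})$, where $C$ depends only on $L$. The sample size $n$ is a fixed power of $m$. We use Lemmas 1 and 2 with $\delta=1/m$, and neither requires Assumption 2.

**The algorithm.** Let $U$ be the set of unassigned sample points, counted with multiplicity. Choose $v\in U$ and a dyadic radius $\theta\in[1/m,2]$ that maximize $|U\cap B(v,\theta)|/\theta^p$. Remove the cell $\mathcal C=U\cap B(v,\theta)$ and repeat. This is a maximal-density selection of the kind used in geometric measure theory.

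Maximality gives
$$|\mathcal C\cap B(x,s)|\le(s/\theta)^p|\mathcal C|\qquad\text{for }x\in\mathcal C\text{ and dyadic }s\in[1/m,2].\tag{14}$$
Comparison with radius 2 gives $|\mathcal C|\ge(2m)^{-p}|U|$. There are therefore at most $K=1+(2m)^p\log n$ cells.

Let $\Gamma=m^{-2}\mathbb Z\cap[-m,m]$. Form a dictionary consisting of the constant 1 and all functions
$$x\mapsto x^{(j_0)}\prod_{l=1}^L\mathbb I\{z^l_{0,j_l}(x)+\beta_l\ge0\},\qquad j_0\in[d],\quad j_l\in[m],\quad\beta_l\in\Gamma,$$
where $x^{(j_0)}$ is a coordinate of $x$. Its size is $P=m^{O(L)}$. Separating gates from weights in this way follows the idea of Fiat et al. (2019).

On each cell, minimize the average hinge loss over linear combinations with coefficients in $[-m,m]$. Projected subgradient descent reaches accuracy $1/m$ in polynomial time. Classify a new point by the sign of the fit for the first selected ball containing it, and by $+1$ if there is none.

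**Lemma 6.** *Fix the sample and a cell $\mathcal C$. With probability $1-O(1/m)$ over $W_0$, every $W\in\mathcal B_R$ has a dictionary combination $\tilde f$, with coefficients in $[-m,m]$, such that*
$$\frac1{|\mathcal C|}\sum_{x_i\in\mathcal C}|f_W(x_i)-\tilde f(x_i)|\le\frac{\Lambda R^2}{\sqrt m}.$$

*Proof.* Let the cell have center $v$ and radius $\theta$. Since $d\le m$, we may assume that $\|W_0^l\|\lesssim\sqrt m$ for every $l$. Then $f_W$ is $O(\sqrt m)$-Lipschitz in $x$, and $\zeta(x)=z(x)-z_0(x)$ has norm $O(R)$.

If $\theta\le R^2/m$, the constant $f_W(v)$ suffices. Assume from now on that $\theta>R^2/m\ge m^{-3/4}$, and put $\bar\theta=\max\{\theta,\kappa\}$. The index $i$ ranges over the cell.

*Step 1: anti-concentration.* With probability $1-O(1/m)$, every neuron $\nu$ and every interval $\mathcal I$ satisfy
$$\max_i|z_{0,\nu}(x_i)-z_{0,\nu}(v)|\le\Lambda_3\theta,\qquad\frac{\#\{i:z_{0,\nu}(x_i)\in\mathcal I\}}{|\mathcal C|}\le\Lambda\Big(\frac{|\mathcal I|}\theta+m^{-2}\Big).\tag{15}$$
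To see this, condition on $v_i=h_0^{l-1}(x_i)-h_0^{l-1}(v)$, which have norm at most $2\theta$. Gaussian tails give the first bound, with $\Lambda_3=C\sqrt\iota$.

Put $\psi=m^{-\omega}$. The $v_i$ within $\psi\theta$ of a subspace of dimension at most $k$ lie in $(5/\psi)^k$ balls of radius $2\psi\theta$. By Lemma 1(b) and (14), their proportion is at most
$$(5/\psi)^k(1024L\psi)^p\le m^{-2}.$$
Fix an interval of length $\theta/m^2$. By the conditioning argument in Lemma 3, the proportion of values $\langle w,v_i\rangle$ in it has $k$-th moment at most $(2/(\psi m^2))^k$. It exceeds $2/(\psi^2m^2)$ with probability at most $\psi^k\le m^{-6}$. A union bound over all neurons and at most $m^3$ intervals covering $[-\Lambda_3\theta,\Lambda_3\theta]$ proves (15).

*Step 2: shifted activations.* Round each coordinate of $\zeta(v)$ toward zero to obtain $b\in\Gamma^{Lm}$. Let
$$\Sigma_i^b=\operatorname{diag}\mathbb I\{z_0(x_i)+b\ge0\}.$$
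Define $M_i^b,N_i^b$ using $\Sigma_i^b$ in place of $\Sigma_i$. Their norms are $O(1)$. Put
$$g_i=\sigma(z_0(x_i)+b)-\sigma(z_0(x_i))-\sigma(z_0(v)+b)+\sigma(z_0(v)).$$

By (5), the set $\Omega=\{\nu:|z_{0,\nu}(v)|\le\Lambda_3\theta+|b_\nu|\}$ has size at most $\Lambda m\bar\theta$. Outside $\Omega$, the four arguments of $\sigma$ have the same sign. Thus $g_i$ and $\Sigma_i^b-\Sigma_i$ are supported on $\Omega$, and are unchanged when $b$ is replaced by $\Pi_\Omega b$. Since $|g_{i,\nu}|\le2\min\{|b_\nu|,\Lambda_3\theta\}$,
$$\|g_i\|^2\le\Lambda\min\{R^2,m\bar\theta\theta^2\}\le\Lambda R^2\theta/\bar\theta.\tag{16}$$

Set $u_i=\zeta(x_i)-b$ and $A_i=\{\nu:|z_{0,\nu}(x_i)+b_\nu|\le|u_{i,\nu}|\}$. Then
$$\sigma(z(x_i))=\Sigma_i^bz(x_i)+E_iu_i,\tag{17}$$
where $E_i$ is diagonal, is supported on $A_i$, and has entries in $[-1,1]$. Subtract the identity $\zeta=G(\sigma(z)-\sigma(z_0))+\Delta h$ at $v$ from the same identity at $x_i$. This gives
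$$u_i=\lambda_i+N_i^bE_iu_i+M_i^b\xi_i,\qquad\lambda_i=M_i^b\,\Delta\big(h_0(x_i)-h_0(v)\big)+N_i^bg_i.\tag{18}$$
Here $\xi_i$ collects the terms $\Delta(h-h_0)$ and the rounding error, so $\|\xi_i\|\le\Lambda R^2/\sqrt m$.

*Step 3: the maximal inequality.* Simultaneously for all $W\in\mathcal B_R$ and all sets $\Omega'$ of neurons,
$$\sum_{\nu\in\Omega'}\max_i\lambda_{i,\nu}^2\le\Lambda R^2\theta\Big(1+\frac{|\Omega'|}{m\bar\theta}\Big).\tag{19}$$
Indeed, $\Pi_\Omega b$ belongs to a deterministic family of at most $\exp(\Lambda m\bar\theta)$ sparse grid vectors. We use this family to index the tuples in Lemma 2.

Block $l$ of the first term of $\lambda_i$ has the form
$$\Delta^l\big(h_0^{l-1}(x_i)-h_0^{l-1}(v)\big)+c_mW_0^lX_i\Delta.$$
The map $X_i$ depends only on the lower layers and the grid vector, and $\|X_i\|\le\Lambda\theta$. As in (6), this term contributes at most $\Lambda R^2\theta^2$.

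Block $l$ of the second term is $c_mW_0^l[g_i+\Sigma_i^bN_i^bg_i]^{l-1}$. The bracketed vector also depends only on the lower layers and the grid vector. Regard it as a map of rank one. By Lemma 2 and (16), its contribution is at most
$$\Lambda\,\frac{|\Omega'|+m\bar\theta}m\cdot\frac{R^2\theta}{\bar\theta}.$$
This proves (19).

*Step 4: the remaining activation changes.* Let $B_i$ be the support of $\Sigma_i^b-\Sigma_i$, and put $D_i=A_i\cup B_i$. By (5), $|D_i|\le\Lambda m\kappa$. The identity $N_i^b=N_i+N_i(\Sigma_i^b-\Sigma_i)N_i^b$ and Lemma 1(d) give
$$\|\Pi_{D_i}N_i^b\Pi_{D_i}\|\le\Lambda\sqrt{|D_i|/m}\le1/2.$$
By (18), (19) and $\theta>R^2/m$, it follows that $\|\Pi_{A_i}u_i\|\le\Lambda R\sqrt\theta$. Therefore
$$\|\Pi_{D_i}N_i^bE_iu_i\|_1\le\mu(|A_i|+|B_i|)/4,\qquad\mu=\Lambda_4R\sqrt{\theta/m}.\tag{20}$$
Put $r_\nu=2\max_i|\lambda_{i,\nu}|+\mu$. Lemma 4 gives
$$\mu|A_i|+\|\Pi_{A_i}u_i\|_1\lesssim Q(z_0(x_i)+b,r)+\mu|B_i|+\Lambda R^2.\tag{21}$$

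We claim that the right side has average at most $\Lambda R^2$. By (19), $\|r\|\le\Lambda R$. Only neurons in
$$\Omega'=\{\nu:|z_{0,\nu}(v)|\le\Lambda_3\theta+|b_\nu|+r_\nu\}$$
contribute to $Q$, and $|\Omega'|\le\Lambda m\bar\theta$ by (5). Hence (15) and (19) bound the average of $Q$ by
$$\Lambda\sum_{\nu\in\Omega'}r_\nu(r_\nu/\theta+m^{-2})\le\Lambda R^2.$$

If $\theta\ge\kappa$, then (15) bounds the average of $|B_i|$ by $\Lambda(\|\Pi_\Omega b\|_1/\theta+1)\le\Lambda R\sqrt{m/\theta}$. If $\theta<\kappa$, then $|B_i|\le\Lambda m\kappa\le\Lambda R\sqrt{m/\theta}$ directly. Multiplying by $\mu$ proves the claim.

*Step 5: the approximant.* Let $\tilde f$ be the network with weights $W$ in which the activations are replaced by the gates $\mathbb I\{z_0(x)+b\ge0\}$. Expanding over paths writes $\tilde f$ in the dictionary, with coefficients $O(1)$.

Let $\chi_i$ be the true preactivation vector at $x_i$ minus that of the gated network. By (17),
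$$\chi_i=G(\Sigma_i^b\chi_i+E_iu_i)+\xi_i'=N_i^bE_iu_i+M_i^b\xi_i'.$$
Here $\xi_i'$ arises from replacing $W$ by $W_0$. Since $\|\chi_i\|+\|u_i\|=O(R)$, we have $\|\xi_i'\|\le\Lambda R^2/\sqrt m$. Moreover,
$$f_W(x_i)-\tilde f(x_i)=c_ma^\top\big[\Sigma_i\chi_i+(\Sigma_i^b-\Sigma_i)\chi_i+E_iu_i\big]^L.$$
By (3), the first term is at most $\sqrt2\|\xi_i'\|$ in absolute value. By (20), the other two are together at most
$$c_m\big(\mu|A_i|+\mu|B_i|+\|\Pi_{A_i}u_i\|_1+\Lambda R^2\big).$$
Averaging and using Step 4 proves the lemma. ∎

**Completion of the proof.** Choose $\omega$ so small that $\Lambda R^2/\sqrt m\le m^{-\varepsilon}$. The cells do not depend on $W_0$. The expected proportion of sample points in cells where Lemma 6 fails is therefore $O(1/m)$.

The hinge loss is 1-Lipschitz, dominates the classification error, and is at most $2\ell$. Thus the expected training error of $\hat h$ is at most
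$$2\,\mathbb E\inf_{\mathcal B_R}\mathcal L_S+O(m^{-\varepsilon})\le2\,\mathbb E\inf_{\mathcal B_R}\mathcal L+O(m^{-\varepsilon}).$$
Given $W_0$, the classifier is a list of at most $K$ balls, each with a halfspace in $P$ fixed features. This class has growth function at most $(en)^{K(d+1+P)}$. The Vapnik–Chervonenkis inequality bounds the expected generalization gap by $O(\sqrt{K(d+P)\log n/n})$. This is $O(1/m)$ when $n$ is a sufficiently large power of $m$. ∎

### D.2 Proof of Theorem 6

**The distributions.** Given a pair $(u,b)\in\mathbb Z_q^k\times\mathbb Z_q$, draw $y$ uniformly from $\{\pm1\}$ and put
$$b'=b+\tfrac{1-y}2\lfloor q/2\rfloor\bmod q.$$
Write $(u,b')$ in binary, append one constant bit, and encode the bits as $\pm1/\sqrt d$. This gives $x\in S^{d-1}$, where $d=(k+1)\lceil\log_2q\rceil+1$. Let $\rho_s$ be the law of $(x,y)$ when $(u,b)$ is a Learning with Errors sample with secret $s$.

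Each input has probability at most $q^{-k}\le2^{-0.7d}$ for large $k$. A ball of radius $1/8$ has Hamming diameter at most $d/64$, so it contains at most $2^{0.12d}$ inputs. This proves property 1.

If $(u,b)$ is instead uniform, then $y$ is independent of $x$. Consider the distinguisher that draws $W_0$, runs the learner on transformed samples, and reports whether it classifies one fresh example correctly. On uniform samples it accepts with probability exactly $1/2$. Assumption 4 therefore gives property 3.

**The reference network.** Define the triangular wave
$$g(x)=q/4-\operatorname{dist}\big(b'-\langle u,s\rangle,\,q\mathbb Z\big).$$
The noise bound gives $yg(x)\ge1$ on the support of $\rho_s$. The integer $b'-\langle u,s\rangle$ is a linear function of $x$ with polynomially bounded coefficients. On its range, the wave has $O(kq)$ linear pieces. Using the constant coordinate for offsets, we can write
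$$g(x)=\sum_{\alpha=1}^P\epsilon_\alpha\sigma(\langle v_\alpha,x\rangle),\qquad\epsilon_\alpha\in\{\pm1\},\quad\|v_\alpha\|\le P,\quad k\le P\le k^{O(1)}.$$

Put $v_\alpha^0=v_\alpha$ and $v_\alpha^l=c_mW_0^lv_\alpha^{l-1}$ for $l<L$. For standard Gaussian $w$,
$$2\,\mathbb E\big[\langle w,v\rangle\sigma(\langle w,h\rangle)\big]=\langle v,h\rangle.$$
Let $m$ be even and a sufficiently large power of $k$, up to rounding. Apply Bernstein's inequality layer by layer, with a union bound over all $2^d$ inputs and all $\alpha$. Together with Gaussian tails, this gives, with probability $1-o(1)$,
$$\|v_\alpha^{L-1}\|\le2^LP,\qquad\big|\langle v_\alpha^{L-1},h_0^{L-1}(x)\rangle-\langle v_\alpha,x\rangle\big|\le C^LP\sqrt{d/m},\qquad\|z_0^L(x)\|_\infty\le C\sqrt d.$$

For each $\alpha$, select $\lceil\sqrt m\rceil$ last-layer neurons with $a_j=\epsilon_\alpha$, using disjoint sets. Add $Hv_\alpha^{L-1}$ to their weights, where $H=C'P\sqrt d$. Call the result $\overline W$. Since $f_0=0$,
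$$\left|\frac{f_{\overline W}(x)}{c_m\lceil\sqrt m\rceil H}-g(x)\right|\le\frac{2CP\sqrt d}H+C^LP^2\sqrt{\frac dm}\le\frac12$$
for large $C'$ and $m$. Hence $yf_{\overline W}(x)\ge H/2\ge k$. Finally,
$$\|\overline W-W_0\|_F\le\sqrt{P\lceil\sqrt m\rceil}\;H\,2^LP=m^{1/4}k^{O(1)}.$$
The exponent of $k$ does not depend on $m$. A sufficiently large polynomial choice of $m$ makes this at most $m^{1/4+\varepsilon}$, proving property 2. ∎

### D.3 Proof of Theorem 7

Define $\theta$ by $m=\theta^{-4+\varepsilon}$, and let $n=\lceil\theta^{-5/4}\rceil$. Give probability $1/2$ to each of $x_\pm=(\cos\theta,\pm\sin\theta)$, with label $\pm1$. Write $w_j=(w_{j1},w_{j2})$ for the initial weights.

**The reference network.** Put $s=C\log n/(\sqrt m\,\theta)$, so that $\theta\ll s\ll1$. With probability $1-o(1)$, there are $\Theta(ms)$ duplicate pairs with $|w_{j1}|\le s$ and $w_{j2}\in[1,2]$. In each pair, reset the first weight to $0$ for the neuron with $a_j=1$, and to $-s$ for the other. The pair then contributes at least $c_m\sin\theta$ at $x_+$ and zero at $x_-$.

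Do the same for pairs with $w_{j2}\in[-2,-1]$, exchanging the roles of the two neurons. These contribute at most $-c_m\sin\theta$ at $x_-$ and zero at $x_+$. For large $C$, both margins are at least $\log n$. Hence
$$F_S(\overline W)\lesssim1+ms^3=\widetilde O(\theta^{-1-\varepsilon/2}),$$
which gives both stated bounds on $F_S$.

**The iterates.** Let $R=\max\{1,\max_{t\le T}\|W(t)-W_0\|_F\}$, and let $W$ be an iterate. Homogeneity gives $\langle\nabla f_W,W\rangle=f_W$. The quantity $\langle\nabla f_W,W_0\rangle$ differs from $f_0=0$ only through changed activations. By (5) and Cauchy–Schwarz, it is $\widetilde O(R^{4/3}m^{-1/6})$. Convexity of $\ell$ therefore gives
$$\langle\nabla\mathcal L_S(W),W_0-W\rangle\le1+\widetilde O(R^{4/3}m^{-1/6}).$$
Expand $\|W(t+1)-W_0\|_F^2$, use $\|\nabla\mathcal L_S\|_F\le\sqrt2$, and sum over $t$. This yields $R^2=\widetilde O(n+nR^{4/3}m^{-1/6})$. Consequently,
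$$R=\widetilde O(n^{1/2}+n^{3/2}m^{-1/4})=\widetilde O(\theta^{-15/16}).$$

With probability $1-o(1)$, all $|w_{j2}|$ are at most $H=C\sqrt{\log m}$. Put $\beta=C(H\theta+R/\sqrt m)=o(1)$. Neurons with $w_{j1}<-\beta$ are inactive at both inputs and never move.

At least $m/4$ neurons have $w_{j1}>\beta$. As long as all of them are active at both inputs, their updates agree up to sign. Their displacements then have a common norm, which is at most $2R/\sqrt m$. By induction, they all stay active.

For each neuron in these two groups, its contribution to $f_W(x_+)-f_W(x_-)$ changes by at most $2c_m\theta\|\Delta_j\|$, where $\Delta_j$ is its displacement. There are $\widetilde O(m\beta)$ remaining neurons, and each changes it by at most $2c_m\theta(2H+\|\Delta_j\|)$. Therefore
$$|f_W(x_+)-f_W(x_-)|=\widetilde O(\theta R+\sqrt m\,\theta^2)=o(1).$$
By convexity, $\mathcal L(W)\ge\ell\big((f_W(x_+)-f_W(x_-))/2\big)=\log2-o(1)\ge1/2$. ∎
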